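# Exact Burer–Monteiro Solves Do Not Improve the Worst-case Rate of Proximal Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm BM-Global of Lee, Liang, Tang and Toh alternates between a Burer–Monteiro (BM) phase and a proximal gradient step whose output sets the rank of the next phase. Its known rates are those of the proximal gradient method. We prove that these rates cannot be improved even if every BM subproblem is solved to global optimality for free. For every condition number $\kappa$ and every $\epsilon>0$, we construct a convex quadratic on which the relative objective gap after $t$ rounds is at least $\big(\frac{\kappa-1}{\kappa+1}\big)^{2t}-\epsilon$ for all $t$. This is exactly the rate guaranteed without any BM phase. The bound holds for every BM solver that returns second-order stationary points, for adaptive step sizes, and with extrapolation between BM outputs. Up to an absolute constant in $\kappa$, it also holds for matrix completion, where we further show that the known sublinear exponents are optimal among dimension-free bounds. The construction uses spatial coupling to make all second-order stationary points nearly optimal for their rank.

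**Keywords:** lower bounds, Burer–Monteiro decomposition, nuclear-norm regularization, matrix completion, spatial coupling

## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times n}}\ F(X):=f(X)+\lambda\|X\|_*,\tag{CVX}$$

where $\lambda>0$ and $f$ is convex with an $L$-Lipschitz gradient, together with its Burer–Monteiro (BM) form (Burer and Monteiro, 2003) of width $k$,

$$\min_{W,H\in\mathbb R^{n\times k}}\ \tilde F(W,H):=f(WH^\top)+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big).\tag{BM}$$

The main example is matrix completion, in which $P_\Omega$ sets the entries outside $\Omega$ to zero:

$$\min_X\ \frac12\|P_\Omega(X-A)\|_F^2+\lambda\|X\|_*.\tag{MC}$$

BM-Global (Lee et al., 2024) uses both forms. Each round runs a solver on (BM), takes a proximal gradient (PG) step on (CVX), and resets $k$ to the rank of the result. Lee et al. prove that the objective gap after $t$ rounds is $O(1/t)$. Under an error bound with exponent $\theta$, they obtain $O(t^{-1/(1-2\theta)})$ for $\theta<1/2$ and linear convergence for $\theta\ge1/2$.

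Their proofs ask only that the BM phase not increase the objective, although it makes most of the progress in practice. One may hope for better rates when the subproblems are solved well. After all, exact minimization over a growing subspace turns gradient descent into the conjugate gradient method, and BM-Global minimizes over a much larger growing set.

We show that no such improvement exists. Suppose that the BM phase returns any second-order stationary point, for instance a global minimizer. If $f$ is a strongly convex quadratic with condition number $\kappa$, the best worst-case contraction factor per round is exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, the same as for PG alone (Theorem 10). Order $\kappa\log(1/\epsilon)$ PG steps remain necessary if each round takes several of them. We then realize the hard instances as instances of (MC) (Theorem 12) and deduce that all the sublinear exponents above are optimal (Corollary 13).

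The instances exploit the rank update. They consist of many small cells. In an empty cell, a PG step activates only a fraction of about $4/\kappa$ of the coordinates. The best use of the new rank is to complete a few cells and leave the others empty, and the next PG step then finds the same coordinates again. This defeats a global solver. To defeat local solvers too, we couple the cells along chains, so that partly filled cells are rare at every second-order stationary point.

### 1.1 Related Works

**Worst-case rates of PG.** The closest result is that of Taylor et al. (2018), who determine the exact rate of PG on strongly convex problems. Their lower bounds come from simple quadratics and concern PG alone. We show that their optimal factor survives a free solution of a nonconvex subproblem in every round. Our cell is a variant of the two-dimensional quadratic on which steepest descent zigzags (Akaike, 1959).

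**Rank-increasing methods.** Journée et al. (2010), Laue (2012) and Mishra et al. (2013) combine local solves with rank-one updates. For such methods, lower bounds follow from the sparsity argument for conditional gradients (Jaggi, 2013; Lan, 2013). That argument fails for BM-Global, because one PG step can add any amount of rank. Chain examples in the style of Nesterov (2004) do limit the growth of the support, but only give bounds of order $\sqrt\kappa$ and $1/t^2$. Garber (2026) proves lower bounds for methods with a weakened proximal oracle, whereas we allow the full proximal operation and add a second oracle. We know of no earlier lower bound that excludes acceleration for BM-Global with exact BM solves.

**Spurious stationary points.** Ouyang et al. (2025) and McRae and Zhang (2026) give sharp conditions under which all second-order stationary points of (BM) solve (CVX). Our obstruction is of a different kind, as it applies to global minimizers of (BM).

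**Spatial coupling.** Coupling copies of a system along a chain can remove the fixed points that do not minimize its potential. This idea comes from coding theory and statistical physics (Kudekar et al., 2011; Hassani et al., 2012; Yedla et al., 2014). Lemma 6 is a version of this principle for discontinuous recursions, which we prove directly.

### 1.2 Organization

Section 2 fixes the notation, and Section 3 defines the algorithms covered. Section 4 constructs the hard instances and determines the exact rate. Section 5 treats matrix completion and sublinear rates, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $[\cdot]_+$ for the projection of the symmetric matrices $\mathbb S^r$ onto the positive semidefinite cone $\mathbb S^r_+$. Lee et al. also treat the problem

$$\min_{X\in\mathbb S^r}\ F(X):=f(X)+\delta_{\mathbb S^r_+}(X),\tag{PSD}$$

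where $\delta_{\mathbb S^r_+}$ is the indicator function and the trace penalty is absorbed into $f$. Its BM form is $\tilde F(W):=f(WW^\top)$. For either problem, $\Psi$ is the nonsmooth term, $F^*$ is the optimal value, and

$$\Delta_0:=F(0)-F^*,\qquad \mathcal L_0:=\{X: F(X)\le F(0)\}.$$

A *second-order point* is a matrix $WH^\top$ (or $WW^\top$) whose factors, of any width $k\ge0$, give $\tilde F$ a zero gradient and a positive semidefinite Hessian. We use the following standard facts.

- We have $\|WH^\top\|_*\le\frac12(\|W\|^2+\|H\|^2)$, with equality for *balanced* factors, meaning $W^\top W=H^\top H$. Every matrix of rank at most $k$ has balanced factors of width $k$. Hence every minimizer of $F$ under a rank constraint is a second-order point.
- Stationary factors are balanced. After rotating them and deleting zero columns, we may assume that the width is at most the dimension.
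- Every second-order point lies in $\mathcal L_0$, because $s\mapsto\tilde F(\sqrt sW,\sqrt sH)$ is convex and stationary at $s=1$.

The Hoffman–Wielandt inequality gives, for symmetric $A,B$, real $s$ and $s'>0$,

$$\#\{i:\lambda_i(A)\ge s\}\le\#\{i:\lambda_i(B)>s-s'\}+\|A-B\|^2/s'^2.\tag{1}$$

The next lemma is also known; see Ouyang et al. (2025) for the nuclear-norm analogue.

**Lemma 1.** *Let $f$ be a quadratic with $\nabla^2f\preceq I$, let $X$ be a second-order point of (PSD), and let $M:=X-\nabla f(X)$. Then $X=\Pi M$ for an orthogonal projection $\Pi$. For some $\tau>0$, $\Pi$ is the identity on the eigenspaces of $M$ with eigenvalue above $\tau$, and zero on those with eigenvalue below $\tau$.*

**Proof.** Let $\Pi$ project onto the range of $X$. Stationarity gives $\nabla f(X)W=0$, so $M$ agrees with $X$ on this range and $X=\Pi M=M\Pi$. If $X=0$, take $\tau>\|M\|_2$.

Otherwise let $\tau$ be the least positive eigenvalue of $X$, with unit eigenvector $y$, and let $y'\in\ker X$ be a unit vector. Replacing $W$ by $W+s\,y'y^\top W/\sqrt\tau$ adds $s\sqrt\tau(yy'^\top+y'y^\top)+s^2y'y'^\top$ to $X$. This increases $f$ by at most $s^2(\tau-y'^\top My')+O(|s|^3)$. Hence $M\preceq\tau I$ on $\ker X$. ∎

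## 3 Algorithmic framework

Fix an integer $p\ge1$ and numbers $0<\alpha_{\min}\le\alpha_{\max}$. A *lifting phase* from a pair $(X,X')$ with tolerance $\eta\ge0$ computes

$$Z_0=X+\beta(X-X'),\qquad C_i=Z_i-\alpha_i\big(\nabla f(Z_i)+E_i\big),\qquad Z_{i+1}=\operatorname{prox}_{\alpha_i\Psi}(C_i)$$

for $0\le i<p$, where $|\beta|\le1$, $\alpha_i\in[\alpha_{\min},\alpha_{\max}]$ and $\|E_i\|\le\eta$. It is *exact* if $\eta=0$.

> **Algorithm 1: BM-Global with a converged BM phase and tolerance $\eta$**
>
> Set $k_0=0$ and $\tilde X_{-1}=0$. For $t=0,1,\dots$:
>
> 1. **(BM phase)** Choose $\tilde X_t$ of rank at most $k_t$ within distance $\eta$ of a second-order point.
> 2. **(Convex lifting phase)** Run a lifting phase from $(\tilde X_t,\tilde X_{t-1})$ and set $X_{t+1}=Z_p$.
> 3. **(Rank update)** Set $k_{t+1}=\operatorname{rank}X_{t+1}$.

All choices may use full knowledge of the instance. The case $p=1$, $\beta=0$ includes the method of Lee et al., started at the origin, with its BM solver run to second-order stationarity. They also experiment with $p>1$.

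**Definition 2.** An instance with $\Delta_0>0$ is *$(\rho,\epsilon)$-slow* if there is $\eta>0$ such that every execution of Algorithm 1 with tolerance $\eta$ satisfies

$$F(X)-F^*\ge(\rho^t-\epsilon)\Delta_0\quad\text{for all }t\ge0\text{ and all }X\text{ with }\operatorname{rank}X\le k_t.$$

In particular, the bound applies to $X_t$ and $\tilde X_t$. We will derive it from two properties of a single round.

**Definition 3.** Let $\nu\in(0,1)$ and $\epsilon'>0$. A strongly convex quadratic $g$ on $\mathbb S^r$ is *$(\nu,\epsilon')$-hard* if (PSD) with $f=g$ has the following properties for $k=0,\dots,r$.

- **(H1)** $\min_{\operatorname{rank}X\le k}F(X)-F^*>(1-k/r-\epsilon')\Delta_0$.
- **(H2)** In every exact lifting phase from two second-order points of rank at most $k$, the matrix $C_{p-1}$ has at most $k+\nu(r-k)+\epsilon'r$ nonnegative eigenvalues.

**Lemma 4.** *If $g$ is $(\nu,\epsilon')$-hard, then so is every quadratic with sufficiently close coefficients. Moreover, (PSD) with $f=g$ is $(1-\nu,\ \epsilon'+\epsilon'/\nu)$-slow.*

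**Proof.** Consider quadratics converging to $g$, tolerances converging to zero, and corresponding lifting phases. Suppose that these start from matrices of rank at most $k$ that are within the tolerance of second-order points. The level sets are uniformly bounded. Along a subsequence, the widths are therefore constant and all factors, parameters and iterates converge.

The limit is an exact lifting phase for $g$ from second-order points of rank at most $k$. Negative eigenvalues of the limit of $C_{p-1}$ are eventually negative along the subsequence. Hence the count in (H2) remains valid for all nearby quadratics and all small tolerances. Property (H1) is a strict inequality between continuous functions of the coefficients, so it also persists.

Now let $\bar k_t:=\max_{s\le t}k_s$. The rank of $[C_{p-1}]_+$ is the number of positive eigenvalues of $C_{p-1}$. For small $\eta$ we thus have

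$$1-\bar k_{t+1}/r\ge(1-\nu)(1-\bar k_t/r)-\epsilon',$$

and so $1-\bar k_t/r\ge(1-\nu)^t-\epsilon'/\nu$. Property (H1), which for $k=0$ gives $\Delta_0>0$, completes the proof. ∎

## 4 Analysis

We first construct hard instances of (PSD), and then transfer them to (CVX). In Sections 4.1–4.3, $L=1$, $\mu=1/\kappa\in(0,1)$ and $q:=1-\mu$.

### 4.1 A Single Cell

Fix $h\in(\mu,1)$, a number $\vartheta$, and a rational $\nu$ such that

$$(p-1)\alpha_{\max}h<\vartheta<1,\qquad \nu_0:=\Big(1+\frac{(1-\vartheta)^2(1-h)(h-\mu)}{\mu}\Big)^{-1}<\nu<1.\tag{2}$$

Choose a positive integer $d$ with $\nu d$ an integer. We call the first $\nu d$ coordinates of $\mathbb R^d$ *heads* and the others *tails*. Let $u$ and $v$ be their indicator vectors, normalized to unit length. With a scale $\bar a>0$ to be fixed shortly, put

$$c:=\sqrt{(1-h)(h-\mu)},\qquad e:=\frac{\sqrt{1-h}\,u+\sqrt{h-\mu}\,v}{\sqrt q},\qquad b:=\bar a\,(hu-\vartheta cv),$$

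$$\phi(y):=\frac12\|y\|^2-\frac q2\langle e,y\rangle^2-\langle b,y\rangle .$$

The vector $e$ is positive and has unit length. On the span of $u$ and $v$, the Hessian of $\phi$ is $\left(\begin{smallmatrix}h&-c\\-c&1+\mu-h\end{smallmatrix}\right)$, with determinant $\mu$. In particular,

$$\nabla\phi(au)=h(a-\bar a)u+c(\vartheta\bar a-a)v.\tag{3}$$

A Newton step from $\bar au$ gives the minimizer $x^*$ of $\phi$ and its value:

$$x^*=\bar au+\frac{c(1-\vartheta)\bar a}{\mu}(cu+hv)>0,\qquad\Gamma:=-\phi(x^*)=\frac{h\bar a^2}{2\nu_0}.$$

By (3), the minimum of $\phi$ over vectors supported on the heads is $\phi(\bar au)=-\nu_0\Gamma$. On nonnegative vectors supported on the tails, $\phi\ge0$. Thus the heads use a fraction $\nu$ of the coordinates but yield only the smaller fraction $\nu_0$ of the gain.

We fix $\bar a$ so that $q\langle e,x^*\rangle=1$. Then $x^*=b+e$.

For $\sigma>0$, call $y$ a *$\sigma$-truncation* of $\hat y$ if $y_i=\hat y_i$ when $\hat y_i>\sigma$, $y_i=0$ when $\hat y_i<\sigma$, and $y_i\in[0,\sigma]$ when $\hat y_i=\sigma$. For real $z$, define

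$$G(z):=\frac q2\sum_{i=1}^d\big(\max\{b_i+ze_i,\sigma\}^2-\sigma^2\big),\qquad\Phi(z):=\frac{z^2}2-G(z).$$

The function $G$ is convex, and $q\langle e,y\rangle\in\partial G(z)$ for every $\sigma$-truncation $y$ of $b+ze$.

**Lemma 5.** *Let $0<\delta_0\le\min\{\nu-\nu_0,1-\nu\}$, $\delta:=q\Gamma\delta_0$ and $\xi:=\sigma^2d/(2\Gamma)$.*

*(i) If $\xi\ge1+\delta_0$ and $\Phi(z)<\Phi(0)+\delta$, then all entries of $b+ze$ are below $\sigma$, and $G'(z)=0$.*

*(ii) If $\xi\le1-\delta_0$ and $\Phi(z)<\Phi(1)+\delta$, then all entries of $b+ze$ are above $\sigma$, and $G'(z)=1-q(1-z)$.*

**Proof.** Expanding the square and minimizing in each coordinate shows that

$$\Phi(z)=\min_{y\ge0}\Big\{q\phi(y)+\frac{q\sigma^2}2|\operatorname{supp}y|+\frac12\big(z-q\langle e,y\rangle\big)^2\Big\}.$$

The choices $y=0$ and $y=x^*$ give $\Phi(0)\le0$ and $\Phi(1)\le q\Gamma(\xi-1)$.

Both $I_\ge:=\{i:b_i+ze_i\ge\sigma\}$ and $I_>:=\{i:b_i+ze_i>\sigma\}$ are supports of minimizers. Each is the empty set, the set of heads, the set of tails, or everything. In these four cases, $\Phi(z)/(q\Gamma)$ is respectively at least

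$$0,\qquad\nu\xi-\nu_0,\qquad(1-\nu)\xi,\qquad\xi-1.$$

In (i), the last three numbers are at least $\delta_0$, so $I_\ge$ is empty. In (ii), the first three exceed $\xi-1$ by at least $\delta_0$, so $I_>$ is everything. The formulas for $G'$ follow, using $q\langle e,b+e\rangle=1$. ∎

### 4.2 Threshold Saturation

The next lemma shows that a strongly coupled chain stays near the global minimizer of $\Phi$, except at a number of positions that does not depend on its length.

**Lemma 6.** *Let $G:\mathbb R\to\mathbb R$ be any convex function, $\Phi(z):=z^2/2-G(z)$, and $\delta\in(0,1]$. Call $z\in[0,1]$ low if $\Phi(z)<\Phi(0)+\delta$. Suppose that at every low point, $G$ is differentiable and $0\le G'(z)\le qz$. Let $N\ge w\ge4/\delta$ be integers, let $z_0=0$ and $z_{N+1}=1$, and suppose that for $1\le j\le N$,*

$$w^2(z_{j+1}-2z_j+z_{j-1})=z_j-\gamma_j,\qquad z_j\in[0,1],\quad\gamma_j\in\partial G(z_j)\cap[0,1].\tag{4}$$

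*Then all but at most $w^2$ of $z_1,\dots,z_N$ are low, and $\sum_{j=1}^Nz_j\le2w^2/\mu$.*

**Proof.** Put $D_j:=z_j-z_{j-1}$ and $\psi_j:=z_j-\gamma_j$, with $\gamma_0:=G'(0)=0$. Then $w^2(D_{j+1}-D_j)=\psi_j\in[-1,1]$. Any $w$ consecutive increments have an average of absolute value at most $1/w$, and differ from each other by at most $1/w$. Hence $|D_j|\le2/w$.

We show by induction that all increments are positive. If $D_1=0$, then (4) forces $z_j=0$ for all $j$, contradicting $z_{N+1}=1$. Suppose $D_1,\dots,D_j>0$ with $j\le N$, so that $\gamma_0\le\dots\le\gamma_j$.

**Case 1: $z_j$ is low.** Then $\psi_j\ge\mu z_j\ge0$, so $D_{j+1}\ge D_j>0$.

**Case 2: $z_j$ is not low.** Convexity of $G$ gives

$$\Phi(z_i)-\Phi(z_{i-1})\le\Big(\frac{z_i+z_{i-1}}2-\gamma_{i-1}\Big)D_i=\frac{\psi_i+\psi_{i-1}}2D_i+\frac{\gamma_i-\gamma_{i-1}}2D_i .$$

Summing over $1\le i\le j$ and using $\psi_0=0$, we obtain

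$$\delta\le\frac{w^2}2(D_j^2-D_1^2)+\frac{\psi_jD_j}2+\frac1w\le\frac{w^2}2D_j^2+\frac\delta2 .$$

Thus $D_j\ge\sqrt\delta/w>w^{-2}$, and $D_{j+1}\ge D_j-w^{-2}>0$.

The increments sum to one, so Case 2 occurs at most $w^2$ times. In that case $\psi_j\ge\mu z_j-1$. Therefore

$$\mu\sum_{j=1}^Nz_j\le w^2+\sum_{j=1}^N\psi_j=w^2+w^2(D_{N+1}-D_1)\le w^2+2w\le2w^2.\qquad∎$$

### 4.3 The Hard Instance

Let $J$ be a large integer, and set

$$\delta_0:=\frac1{4J^2},\quad\delta:=q\Gamma\delta_0,\quad w:=\lceil4/\delta\rceil,\quad N:=Jw^2,\quad r:=dJN,\quad s_l:=\sqrt{1+l/J^2}\quad(1\le l\le J).$$

In this subsection, $O(\cdot)$ refers to $J\to\infty$, with constants that depend only on the cell, $p$, $\alpha_{\min}$ and $\alpha_{\max}$.

Split the $r$ coordinates into $J$ chains of $N$ cells each. For $X\in\mathbb S^r$, let $x_{l,j}\in\mathbb R^d$ hold the diagonal entries of $X$ in cell $j$ of chain $l$. Define

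$$g(X):=\frac12\|X\|^2+\min_{z}\sum_{l=1}^J\bigg\{\frac{s_l^2}{2q}\Big(\sum_{j=1}^Nz_{l,j}^2+w^2\sum_{j=0}^N(z_{l,j+1}-z_{l,j})^2\Big)-s_l\sum_{j=1}^N\langle b+z_{l,j}e,\,x_{l,j}\rangle\bigg\},$$

where $z_{l,0}=0$ and $z_{l,N+1}=1$ are fixed. The minimizer $z$ solves

$$w^2(z_{l,j+1}-2z_{l,j}+z_{l,j-1})=z_{l,j}-q\langle e,x_{l,j}\rangle/s_l.\tag{5}$$

Moreover, $\nabla g(X)=X-M$, where $M$ is the diagonal matrix with cells $s_l(b+z_{l,j}e)$.

Let $\Lambda$ be the $N\times N$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it, and let $K:=(I+w^2\Lambda)^{-1}$. Then $g$ is a quadratic whose Hessian form is

$$\mathcal G(X)=\|X\|^2-q\sum_{l}\sum_{j,j'}K_{jj'}\langle e,x_{l,j}\rangle\langle e,x_{l,j'}\rangle.\tag{6}$$

Since $0\preceq K\preceq I$, we have $\mu I\preceq\nabla^2g\preceq I$.

Let $g_0$ be defined like $g$, but without the term containing $w^2$. At a diagonal matrix, $g_0(X)=\sum_{l,j}s_l^2\phi(x_{l,j}/s_l)$, and $\nabla g_0(X)$ is diagonal with cells $s_l\nabla\phi(x_{l,j}/s_l)$.

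Call a diagonal matrix *uniform* if $x_{l,j}$ does not depend on $j$. For uniform $X$, put $\bar z_l:=q\langle e,x_{l,1}\rangle/s_l$. Completing squares gives

$$g(X)-g_0(X)=\min_z\sum_l\frac{s_l^2}{2q}\Big(\sum_{j=1}^N(z_{l,j}-\bar z_l)^2+w^2\sum_{j=0}^N(z_{l,j+1}-z_{l,j})^2\Big).$$

The choice $z_{l,j}=\bar z_l$ leaves two boundary terms per chain. At the minimizer, $\|\nabla g(X)-\nabla g_0(X)\|^2=\sum_{l,j}s_l^2(z_{l,j}-\bar z_l)^2$. As $Jw^2=N$, every uniform $X$ with entries of size $O(1)$ therefore satisfies

$$|g(X)-g_0(X)|=O(N),\qquad\|\nabla g(X)-\nabla g_0(X)\|^2=O(N).\tag{7}$$

For $0\le m\le J$, let $Y_m$ be the uniform matrix with cells $s_lx^*$ in the last $m$ chains and zero elsewhere. Its rank is $dNm$.

**Proposition 7.** *For every second-order point $X$ of (PSD) with $f=g$, there is $m$ such that*

$$\|X-Y_m\|^2=O(N),\qquad dNm\le\operatorname{rank}X+O(N).$$

**Proof.** Write $X=\Pi M$ as in Lemma 1. Since $M$ is diagonal, row $a$ of $X$ equals row $a$ of $M$ if $M_{aa}>\tau$, and vanishes if $M_{aa}<\tau$. In all cases $X_{aa}=\Pi_{aa}M_{aa}$.

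Fix a chain $l$ and write $z_j$ for $z_{l,j}$. Then $y_j:=x_{l,j}/s_l$ is a $\sigma$-truncation of $b+z_je$ with $\sigma=\tau/s_l$. So (5) is the recurrence in (4), with $\gamma_j=q\langle e,y_j\rangle\ge0$.

We check the remaining conditions in (4). At a negative minimum of $(z_j)$, the recurrence would give $z_j\ge\gamma_j\ge0$. At a maximum above one, it would give $z_j\le\gamma_j\le q\langle e,b+z_je\rangle=1+q(z_j-1)$. Both are impossible. Hence $z_j\in[0,1]$, and then $y_j\le x^*$ and $\gamma_j\le1$. It also follows that every row of $X$ has norm at most $\|M\|_2=O(1)$.

The numbers $\xi_l:=\tau^2d/(2\Gamma s_l^2)$ decrease in $l$. If $|\xi_l-1|<\delta_0$, then $|\tau^2d/(2\Gamma)-s_l^2|<1/(2J^2)$, which holds for at most one $l$. Let $m$ be the number of chains with $\xi_l\le1-\delta_0$. We bound $\|X-Y_m\|^2$ row by row.

**Case 1: $\xi_l\ge1+\delta_0$.** By Lemmas 5(i) and 6, the rows of $X$ vanish in all but $w^2$ cells of the chain. The chain contributes $O(w^2)$.

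**Case 2: $\xi_l\le1-\delta_0$.** Apply Lemma 6 to the sequences $1-z_{N+1-j}$ and $1-\gamma_{N+1-j}$ and the convex function $G(1-z)+z$. Its potential is $\Phi(1-z)-\frac12$, and by Lemma 5(ii) its derivative at a low point is $qz$. So the rows of $X$ equal those of $M$ in all but $w^2$ cells, and $\sum_j(1-z_j)=O(w^2)$. A cell in which they are equal contributes $s_l^2(1-z_j)^2$. The chain again contributes $O(w^2)$.

The one possible remaining chain contributes $O(N)$, so the total is $O(Jw^2+N)=O(N)$. The rank bound follows from (1), because the nonzero eigenvalues of $Y_m$ are at least $\min_ix_i^*>0$. ∎

**Theorem 8.** *For every $\epsilon'>0$, the function $g$ is $(\nu,\epsilon')$-hard when $J$ is sufficiently large.*

**Proof of (H1).** Let $X$ minimize $F$ over the matrices of rank at most $k$, and take $m$ from Proposition 7. By (7) and $s_l^2\le1+1/J$,

$$g(Y_m)=-\Gamma Nm+O(N),\qquad\|\nabla g(Y_m)\|=O(\sqrt r).$$

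Convexity then gives

$$g(X)\ge g(Y_m)-O(\sqrt{rN})\ge-\Gamma k/d-O(r/\sqrt J).$$

Taking $k=r$ and comparing with $Y_J$, we get $F^*=-\Gamma r/d+O(r/\sqrt J)$. Since $g(0)=O(N)$, it follows that $g(X)-F^*\ge\big(1-k/r-O(J^{-1/2})\big)\Delta_0$.

**Proof of (H2).** Let $Y_m$ and $Y_{m'}$ approximate the two starting points as in Proposition 7, and put $\bar m:=\max\{m,m'\}$. Run the exact lifting phase for $g_0$ from $(Y_m,Y_{m'})$, with the same $\beta$ and $\alpha_i$. Its matrices $\bar Z_i$ and $\bar C_i$ are uniform, with entries of size $O(1)$. By (7) and the Lipschitz continuity of $\nabla g$ and $[\cdot]_+$, induction on $i$ gives

$$\|C_i-\bar C_i\|=O(\sqrt N)\qquad(0\le i<p).$$

Consider a chain $l\le J-\bar m$. We claim that for $i<p$, its cells in $\bar Z_i$ are $s_la_iu$ with $0\le a_i\le i\alpha_{\max}h\bar a$. This holds with $a_0=0$. If it holds for $i$, then by (3) the cells of $\bar C_i$ are

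$$s_l\big(a_i+\alpha_ih(\bar a-a_i)\big)u-s_l\alpha_ic(\vartheta\bar a-a_i)v .$$

By (2), the tail entries are at most $-c_1$, for a constant $c_1>0$ independent of $J$. The projection removes them, which gives the claim for $i+1$.

Thus $\bar C_{p-1}$ has at least $(1-\nu)(r-dN\bar m)\ge(1-\nu)(r-k)-O(N)$ eigenvalues that are at most $-c_1$. By (1), $C_{p-1}$ has at most $k+\nu(r-k)+O(r/J)$ nonnegative eigenvalues. ∎

### 4.4 The Exact Worst-case Rate

When $\lambda$ is large, a suitable instance of (CVX) behaves like an instance of (PSD). We state this in a form that will also cover (MC).

Let $U\in\mathbb R^{n\times r}$ have orthonormal columns. Let $0\preceq A_0\preceq I$ be a symmetric matrix whose eigenspace for the eigenvalue one is the range of $U$. Let $\mathcal H$ be a positive semidefinite operator on $\mathbb R^{n\times n}$ whose range contains $A_0$ and a matrix $B$. Define

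$$\ell(X):=\frac12\langle X,\mathcal HX\rangle-\langle B,X\rangle,\qquad F_\lambda(X):=\ell(X)-\lambda\langle A_0,X\rangle+\lambda\|X\|_* .$$

**Proposition 9.** *Suppose that $\hat g(Y):=\ell(UYU^\top)$ is $(\nu,\epsilon')$-hard and $\hat\mu$-strongly convex on $\mathbb S^r$. Then for all large $\lambda$, the instance $F_\lambda$ of (CVX) is $(1-\nu,\ \epsilon'+\epsilon'/\nu)$-slow. It has a unique minimizer $X^*$, of rank at most $r$, and*

$$F_\lambda(X)-F_\lambda^*\ge\frac{\hat\mu}5\|X-X^*\|^2\qquad(X\in\mathcal L_0).\tag{8}$$

**Proof.** All limits are taken as $\lambda\to\infty$. Put

$$R(X):=\|X\|_*-\langle A_0,X\rangle,\qquad Q(W,H):=\frac12\big(\|W\|^2+\|H\|^2\big)-\langle W,A_0H\rangle .$$

The form $Q$ is positive semidefinite, and its kernel consists of the pairs $(U\bar W,U\bar W)$. For balanced factors, $Q(W,H)=R(WH^\top)$. Hence $R\ge0$, with zero set $U\mathbb S^r_+U^\top$. Also $F_\lambda=\ell+\lambda R$ and $\tilde F_\lambda(W,H)=\ell(WH^\top)+\lambda Q(W,H)$.

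**Step 1: objective values.** The function $\ell$ depends only on the projection of $X$ onto the range of $\mathcal H$, and is coercive there. On $\mathcal L_0$ we have $\ell\le0$, so this projection is bounded. Thus $\langle A_0,X\rangle=O(1)$ and $R(X)=O(1/\lambda)$ on $\mathcal L_0$.

The sets $\mathcal L_0$ are therefore uniformly bounded, and their limit points lie in $U\mathbb S^r_+U^\top$. Since $F_\lambda\ge\ell$ with equality on that set, the minimum of $F_\lambda$ over rank at most $k$ converges, for every $k$, to the corresponding minimum of $\hat g$ on $\mathbb S^r_+$. So the inequalities (H1) hold for $F_\lambda$ when $\lambda$ is large.

**Step 2: second-order points.** Their factors are balanced and bounded, with $Q(W,H)\to0$. Along a subsequence they converge to a pair $(U\bar W,U\bar W)$. In any direction $(U\dot W,U\dot W)$, the form $Q$ is constant. The first two derivatives of $\tilde F_\lambda$ in this direction thus converge to those of $\hat g(\bar W\bar W^\top)$ in the direction $\dot W$. Hence $\bar W\bar W^\top$ is a second-order point for $\hat g$.

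**Step 3: lifting phases.** Fix $k\le r$. Take lifting phases with $\lambda\to\infty$ and $\eta\to0$, started from matrices of rank at most $k$ within $\eta$ of second-order points. Pass to a subsequence on which the starting matrices and the parameters converge. By Step 2, the limits define an exact lifting phase $(\bar Z_i,\bar C_i)$ for $\hat g$, to which (H2) applies.

With $\hat C_i:=Z_i-\alpha_i(\nabla\ell(Z_i)+E_i)$, we have $C_i=\hat C_i+\alpha_i\lambda A_0$ and

$$Z_{i+1}=\operatorname*{arg\,min}_X\ \frac12\|X-\hat C_i\|^2+\alpha_i\lambda R(X).$$

Suppose $Z_i\to U\bar Z_iU^\top$. Then $\hat C_i$ converges, and the symmetric part of $U^\top\hat C_iU$ tends to $\bar C_i$. The penalty weight tends to infinity, so $Z_{i+1}$ converges to the projection of $\lim\hat C_i$ onto the zero set of $R$. This projection is $U[\bar C_i]_+U^\top=U\bar Z_{i+1}U^\top$. By induction, these limits hold for all $i$.

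The rank of $Z_p$ is the number of singular values of $C_{p-1}$ above $\alpha_{p-1}\lambda$. This is the largest dimension of a subspace of $\mathbb R^n\times\mathbb R^n$ on which the form

$$\langle x,\hat C_{p-1}y\rangle-\alpha_{p-1}\lambda\,Q(x,y)$$

is positive definite. A limit of such subspaces lies in the kernel of $Q$, and its elements $(U\bar x,U\bar x)$ satisfy $\bar x^\top\bar C_{p-1}\bar x\ge0$. So $\operatorname{rank}Z_p$ is eventually at most the number of nonnegative eigenvalues of $\bar C_{p-1}$.

Consequently, $\operatorname{rank}Z_p\le\min\{r,\ k+\nu(r-k)+\epsilon'r\}$ for all large $\lambda$ and small $\eta$. The recursion in the proof of Lemma 4 shows that $F_\lambda$ is slow.

**Step 4: quadratic growth.** Let $X^*$ be a minimizer. Then $A^*:=A_0-\nabla\ell(X^*)/\lambda$ is a subgradient of the nuclear norm at $X^*$, and $A^*\to A_0$. For $X\in\mathcal L_0$,

$$\Delta:=F_\lambda(X)-F_\lambda^*=\frac12\|\mathcal H^{1/2}(X-X^*)\|^2+\lambda\big(\|X\|_*-\langle A^*,X\rangle\big).$$

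Let $U_\lambda,V_\lambda$ hold the $r$ leading singular pairs of $A^*$, and let $\mathcal T:=U_\lambda\mathbb S^rV_\lambda^\top$. This subspace converges to $U\mathbb S^rU^\top$, so eventually $\|\mathcal H^{1/2}Z\|^2\ge\frac{\hat\mu}2\|Z\|^2$ on $\mathcal T$.

For balanced factors of $X$, the last bracket above equals $\frac12(\|W\|^2+\|H\|^2)-\langle W,A^*H\rangle$. This form has eigenvalues $(1\pm\sigma_i(A^*))/2\ge0$. They are bounded away from zero on the orthogonal complement of the invariant subspace of pairs $(U_\lambda\bar W,V_\lambda\bar W)$. Since the factors are bounded, $X$ is within $O(\sqrt{\Delta/\lambda})$ of some $X'\in\mathcal T$.

In particular $X^*\in\mathcal T$, so $\operatorname{rank}X^*\le r$. Finally,

$$\|X-X^*\|\le\|X-X'\|+\sqrt{2/\hat\mu}\,\|\mathcal H^{1/2}(X'-X^*)\|\le\big(2/\sqrt{\hat\mu}+o(1)\big)\sqrt\Delta .$$

This proves (8) and uniqueness. ∎

For $\kappa>1$, define

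$$\rho:=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\quad\text{if }p=1,\qquad\qquad\rho:=1-\frac{15p}\kappa\quad\text{if }p\ge2.\tag{9}$$

Whenever $p\ge2$, we assume $\kappa>15p$ and $\alpha_{\max}\le2/L$.

**Theorem 10.** *Let $L>\mu>0$, $\kappa=L/\mu$ and $\epsilon>0$. There is a $(\rho,\epsilon)$-slow instance of (PSD) in which $f$ is a quadratic with $\mu I\preceq\nabla^2f\preceq LI$. The same holds for (CVX), for every $\lambda>0$ and every sufficiently large $n$, with a bound on the rank of the solution that is independent of $n$.*

**Proof.** Dividing $F$ by $L$ and multiplying the step sizes by $L$, we may assume $L=1$.

If $p=1$, take $h=(1+\mu)/2$. As $\vartheta\downarrow0$, we have $\nu_0\to4\mu/(1+\mu)^2=1-\rho$. So $1-\nu$ can be taken arbitrarily close to $\rho$.

If $p\ge2$, take $h=1/(6p)$ and $\vartheta=1/3$. The first condition in (2) holds, and

$$\frac1{\nu_0}\ge\frac49(1-h)h\kappa>\frac\kappa{15p}.$$

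So we can take $1-\nu\ge\rho$.

In both cases we can choose $\nu$ with $(1-\nu)^t\ge\rho^t-\epsilon/2$ for all $t$. Choose $\epsilon'$ with $\epsilon'+\epsilon'/\nu\le\epsilon/2$. Theorem 8 and Lemma 4 prove the claim for (PSD).

For (CVX) with $n\ge r$, let $U$ consist of the first $r$ coordinate vectors. Put $A_0=UU^\top$ and $B=-U\nabla g(0)U^\top$. Let $\mathcal H$ be the operator whose quadratic form is given by (6) on all of $\mathbb R^{n\times n}$. Then $\mu I\preceq\mathcal H\preceq I$ and $\hat g=g-g(0)$, so Proposition 9 applies for large $\lambda$.

Finally, replacing $F(X)$ by $s^2F(X/s)$ multiplies $\lambda$, the iterates and the tolerance by $s$, and preserves the Hessian. This gives every $\lambda>0$. ∎

For $p=1$, the factor $\rho$ cannot be increased. Taylor et al. (2018, Theorem 3.3) prove that if $f$ is $L$-smooth and $\mu$-strongly convex, then an exact PG step of size $\alpha\le2/L$ multiplies $F-F^*$ by at most $\max\{|1-\alpha L|,|1-\alpha\mu|\}^2$. With $\alpha=2/(L+\mu)$ and $\beta=0$, any BM phase that does not increase $F$ thus yields $F(X_t)-F^*\le\rho^t\Delta_0$. A global solver and an empty BM phase therefore have the same optimal worst-case rate.

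## 5 Applications

A general quadratic offers much more freedom than the loss of (MC). We now show that this freedom is worth at most a constant factor in $\kappa$.

### 5.1 Matrix Completion

The first step writes (6) as a weighted entrywise loss in a larger space. It is essential that the constant lost does not depend on $\kappa$ or on the dimension.

**Lemma 11.** *There is an absolute constant $c_0\in(0,1)$ with the following property. If $w\ge3600$, there are vectors $v_1,\dots,v_{n_0}\in\mathbb R^r$ with $\sum_iv_iv_i^\top=I$ and weights $\omega_{ii'}\in[0,1]$ such that*

$$\sum_{i,i'}\omega_{ii'}(v_i^\top Yv_{i'})^2=c_0\,\mathcal G(Y)\qquad(Y\in\mathbb S^r).$$

**Proof.** **Step 1: the form $\mathcal G$.** The matrix $I+w^2\Lambda$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $K\ge0$ entrywise. Since $(I+w^2\Lambda)\mathbf 1\ge\mathbf 1$, the row sums of $K$ are at most one.

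Put $\varrho:=1-1/(2w)$. Applying $I+w^2\Lambda$ to the vector $(\varrho^{|j-j'|}/w)_j$ gives at least one in position $j'$. It gives a nonnegative value elsewhere, because $w^2(1-\varrho)^2\le\varrho$. Hence

$$K_{jj'}\le\varrho^{|j-j'|}/w.\tag{10}$$

For a coordinate $a\in\{1,\dots,r\}$, let $j(a)$ be the position of its cell and $e_a$ the corresponding entry of $e$. Put $\hat K_{aa'}:=K_{j(a)j(a')}$ if $a$ and $a'$ are in the same chain, and $\hat K_{aa'}:=0$ otherwise. With $t_a:=Y_{aa}/e_a$, equation (6) becomes

$$\mathcal G(Y)=q\sum_{a<a'}\hat K_{aa'}e_a^2e_{a'}^2(t_a-t_{a'})^2+2\sum_{a<a'}Y_{aa'}^2+\sum_a\Big(1-q\sum_{a'}\hat K_{aa'}e_{a'}^2\Big)Y_{aa}^2.\tag{11}$$

The coefficients in the last sum lie in $[0,1]$.

**Step 2: sparse random vectors.** A *type* is a pair $(l,j_0)$ with $j_0\in\{0,w,2w,\dots,N\}$. For a given type, let $\chi_a:=\varrho^{|j(a)-j_0|/2}$ in chain $l$, and $\chi_a:=0$ elsewhere. Summing geometric series gives

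$$\sum_ae_a^2\chi_a^2\le4w,\qquad\sum_{\text{types}}\chi_a\le\frac2{1-\exp(-1/4)}<10 .$$

Assign each pair $a<a'$ in a common chain to one type of that chain with $|j(a)-j_0|\le w/2$. By (10) and $\varrho^w\ge1/2$, this type satisfies

$$\hat K_{aa'}\le2\chi_a^2\chi_{a'}^2/w.\tag{12}$$

For each type, put $\pi_a:=e_a\chi_a/(60\sqrt w)$. Let $y$ have independent coordinates, where $y_a$ takes each of the values $\pm(60\sqrt w/e_a)^{1/2}$ with probability $\pi_a/2$ and is zero otherwise. Then

$$\mathbb E\,yy^\top=\operatorname{diag}(\chi),\qquad\pi_a\le\frac1{3600},\qquad\sum_a\pi_a^2\le\frac1{900}.$$

Let $\tilde y$ be an independent copy of $y$. For a pair assigned to this type, let $\mathcal E_{aa'}$ be the event that the supports of $y$ and $\tilde y$ meet exactly in $\{a,a'\}$ and that $y_a\tilde y_a$ and $y_{a'}\tilde y_{a'}$ have opposite signs. These events are disjoint, and $\Pr(\mathcal E_{aa'})\ge\pi_a^2\pi_{a'}^2/4$.

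On $\mathcal E_{aa'}$, the diagonal of $Y$ contributes $\pm60\sqrt w\,(t_a-t_{a'})$ to $y^\top Y\tilde y$. By (12),

$$3600\,w\Pr(\mathcal E_{aa'})\ge c_2\hat K_{aa'}e_a^2e_{a'}^2,\qquad c_2:=\frac1{28800}.$$

We can therefore define a weight $\omega(y,\tilde y)\in[0,1]$ by

$$\omega:=\frac{c_2\,q\hat K_{aa'}e_a^2e_{a'}^2}{3600\,w\Pr(\mathcal E_{aa'})}\quad\text{on }\mathcal E_{aa'},$$

and $\omega:=0$ outside these events.

**Step 3: the resulting form.** Consider $\sum_{\text{types}}\mathbb E[\omega\,(y^\top Y\tilde y)^2]$. Flipping the sign of one coordinate in both $y$ and $\tilde y$ preserves $\omega$ and the distribution. So the form has no cross terms between an off-diagonal variable $Y_{aa'}$ and any other variable. By the choice of $\omega$, its diagonal part is exactly $c_2$ times the first term of (11).

Fix $a<a'$ and a type with $\chi_a\chi_{a'}>0$. Conditionally on $y_a\ne0$ and $\tilde y_{a'}\ne0$, the size of the common support is a sum of independent indicators with mean at most $\frac1{900}+\frac2{3600}=\frac1{600}$. It is at least two with probability at most $\frac12600^{-2}$. The coefficient of $Y_{aa'}^2$ is therefore

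$$\sum_{\text{types}}\mathbb E\big[\omega\,(y_a\tilde y_{a'}+y_{a'}\tilde y_a)^2\big]\le\sum_{\text{types}}\frac{2\chi_a\chi_{a'}}{600^2}\le\frac1{18000}<2c_2 .$$

Comparing with (11), we find weights $\omega'_{aa'}\in[0,1]$ such that

$$c_2\,\mathcal G(Y)=\sum_{\text{types}}\mathbb E\big[\omega\,(y^\top Y\tilde y)^2\big]+\sum_{a,a'}\omega'_{aa'}Y_{aa'}^2 .$$

List the vectors $\sqrt{\Pr(y)}\,y$ for all types and outcomes, together with the $r$ coordinate vectors. Give the weight $\omega$ to pairs of the same type, $\omega'$ to pairs of coordinate vectors, and zero to all other pairs. The sum of the outer products of these vectors is diagonal and at most $11I$. Divide all vectors by $\sqrt{11}$, and append multiples of coordinate vectors, with zero weights, to make the sum equal to $I$. The lemma follows with $c_0=c_2/121$. ∎

For (MC) we have $L=1$, and $\kappa$ in (9) now measures the quadratic growth of the objective.

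**Theorem 12.** *There is an absolute constant $c_*>0$ such that, for all $\kappa$ allowed in (9) and all $\epsilon,\lambda>0$, some instance of (MC) is $(\rho,\epsilon)$-slow, has a unique solution $X^*$, and satisfies*

$$F(X)-F^*\ge\frac{c_*}\kappa\|X-X^*\|^2\qquad(X\in\mathcal L_0).\tag{13}$$

**Proof.** Choose $\nu$, $\epsilon'$ and $g$ as in the proof of Theorem 10, for the step sizes $[c_0\alpha_{\min},c_0\alpha_{\max}]$ and with $w\ge3600$. Then $c_0g$ is $(\nu,\epsilon')$-hard for the step sizes $[\alpha_{\min},\alpha_{\max}]$.

Let $V$ have the rows $v_i^\top$ from Lemma 11. For a large integer $P$, put

$$n:=n_0P,\qquad U:=V\otimes\mathbf 1_P/\sqrt P.$$

Then $U$ has orthonormal columns. The matrix $UYU^\top$ consists of $P\times P$ blocks, and all entries of block $(i,i')$ equal $v_i^\top Yv_{i'}/P$.

In each block, let $\Omega$ contain the first row, the first column and the diagonal. Add entries so that their number in block $(i,i')$ lies between $\omega_{ii'}P^2$ and $\omega_{ii'}P^2+3P$. By Lemma 11,

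$$0\le\|P_\Omega(UYU^\top)\|^2-c_0\,\mathcal G(Y)\le\frac3P\|Y\|^2.\tag{14}$$

With $\mathbf e_1,\dots,\mathbf e_P$ the coordinate vectors of $\mathbb R^P$, define

$$S:=(I-VV^\top)\otimes\mathbf e_1\mathbf e_1^\top+I\otimes\sum_{i=2}^P(\mathbf e_1-\mathbf e_i)(\mathbf e_1-\mathbf e_i)^\top,$$

$$A_0:=I-S/\|S\|_2,\qquad B:=-c_0P\,\big(V\nabla g(0)V^\top\big)\otimes\mathbf e_1\mathbf e_1^\top .$$

Both terms of $S$ are positive semidefinite. The second vanishes exactly on the vectors $x\otimes\mathbf 1_P$, and the first then requires $x$ to lie in the range of $V$. So the kernel of $S$ is the range of $U$. Both $A_0$ and $B$ are supported on $\Omega$, and $U^\top BU=-c_0\nabla g(0)$.

We are thus in the setting of Proposition 9 with $\mathcal H=P_\Omega$. Up to an additive constant, $F_\lambda$ is the objective of (MC) with $A=\lambda A_0+B$. By (14), $\hat g\to c_0(g-g(0))$ as $P\to\infty$, and $\hat g$ is $(c_0/\kappa)$-strongly convex. By Lemma 4, $\hat g$ is $(\nu,\epsilon')$-hard for large $P$.

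Proposition 9 now proves the theorem for large $\lambda$, with $c_*=c_0/5$. Scaling $A$ and $\lambda$ together gives every $\lambda>0$. ∎

Since $P$ can be arbitrarily large, the rank of $X^*$ can be made negligible compared with $n$.

### 5.2 Sublinear Rates

The sublinear bounds of Lee et al. (2024, Section 4.1) depend on the diameter of a level set or on an error bound. Let $R_0$ be the diameter of $\mathcal L_0$. We impose the error bound on $\mathcal L_0$, since for $\theta<1/2$ the objective of (MC) grows too slowly to satisfy it globally.

**Corollary 13.** *Let $T\ge1$ be an integer, $\theta\in[0,1/2)$ and $\zeta>0$. There are an instance of (MC) with*

$$\zeta\|X-X^*\|\le(F(X)-F^*)^\theta\qquad(X\in\mathcal L_0)$$

*and a tolerance $\eta>0$ such that every execution of Algorithm 1 satisfies*

$$F(\tilde X_T)-F^*\ge\max\bigg\{\frac{c_*R_0^2}{480\,pT},\ \ \frac14\Big(\frac{c_*}{30\,\zeta^2pT}\Big)^{\frac1{1-2\theta}}\bigg\}.$$

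**Proof.** Apply Theorem 12 with $\kappa=30pT$ and $\epsilon=1/4$. For every $p$ we have $\rho\ge1-15p/\kappa$, so $\rho^T\ge1/2$ and $F(\tilde X_T)-F^*\ge\Delta_0/4$. By (13), $R_0^2\le4\kappa\Delta_0/c_*$, which gives the first bound.

Scale $A$ and $\lambda$ so that $\Delta_0=(c_*/(\kappa\zeta^2))^{1/(1-2\theta)}$. This gives the second bound. On $\mathcal L_0$, inequality (13) yields

$$\zeta\|X-X^*\|\le\zeta\sqrt{\kappa/c_*}\,\Delta_0^{1/2-\theta}(F(X)-F^*)^\theta=(F(X)-F^*)^\theta.\qquad∎$$

On the same instance, $pT$ steps of FISTA from the origin leave a gap of at most $2R_0^2/(pT+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). The instance depends on $T$, as is usual for dimension-free lower bounds. This is unavoidable: with a global BM solver, a single exact PG step increases the width unless the point is already optimal, so the method stops within $n$ rounds.

## 6 Conclusions

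Solving the BM subproblems to second-order stationarity, or even to global optimality, does not improve the worst-case rates of BM-Global. The exact linear factor is that of PG alone, and the sublinear exponents are attained on matrix completion. The cause is the rank update, which on our instances recovers only a fraction of order $1/\kappa$ of the missing rank per PG step.

The instances are large, and we have not optimized $c_*$. The bounds do not cover BM phases that stop far from every second-order point, such as the few epochs per round used in the matrix completion experiments of Lee et al. Nor do they cover methods that enlarge the width beyond the rank of the PG output, or that keep earlier PG outputs in their momentum term. Whether a deliberately unconverged BM phase can give an accelerated rate under the original rank update remains open.
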